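\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{mdframed}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\heat}{\mathsf{H}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\End}{End}
\newmdenv[linewidth=1]{mystyle}

\begin{document}
\title{Hardness of Approximate Nearest Neighbor Search\\ in a Uniformly Smooth and Uniformly Convex Norm}
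\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a uniformly smooth and uniformly convex normed space in which hashing, even when it depends on the data, fails to give efficient nearest neighbor search with any constant approximation factor. For all constants $c>1$ and $\beta>0$, on $n$ points in dimension $O(\log^4 n)$, every polynomial-size search tree for $c$-approximate search that explores $t$ branches and stores $w$ bits along each of them has $tw\ge n^{1-\beta}$. The space can be renormed to be $p$-uniformly smooth for any $p<2$, or $q$-uniformly convex for any $q>2$. Nguyen (2013) asked whether his hashing scheme for $\ell_p$, whose analysis rests in part on uniform smoothness and convexity, extends to a wider class of norms. Our result shows that no method based on hashing or search trees extends to all norms with these two properties.
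\end{abstract}

\section{Introduction}
In the $(c,r)$-near neighbor problem, we preprocess $n$ points of a $d$-dimensional normed space. Given a query within distance $r$ of one of them, we must find a point within distance $cr$. A basic goal is to identify the norms for which some constant $c$ allows polynomial space and query time $d^{O(1)}n^{\rho}$ with $\rho<1$. Nguyen~\cite{Ngu13}, extending~\cite{AI06}, obtained $\rho=O((\ln c)^2/c^p)$ in $\ell_p$ for $1<p<2$ by locality sensitive hashing (LSH). He observed that, once the dimension is reduced, his analysis needs nothing but uniform smoothness and convexity, and he asked whether it leads to an algorithm for a broader class of norms.

Later work clarified what such an algorithm would have to look like. Data-independent hashing with dimension-free collision probabilities is already impossible in $\ell_4$~\cite{AKR15}. Methods that adapt to the data do much better. They give constant approximation in $\ell_p$ and in the Schatten $p$-norm for every fixed $1<p<\infty$~\cite{BG19,ANNRW18a,KNT21}, which are the standard uniformly smooth and convex spaces. For arbitrary norms they give approximation $d^{o(1)}$~\cite{ANNRW18b}, and $O(\log d)$ in the cell-probe model~\cite{ANNRW18a}. In the other direction, the published lower bounds known to us that exclude every constant approximation come from $\ell_\infty$~\cite{ACP08,KP12}. They say nothing about a uniformly convex space, which cannot contain large copies of $\ell_\infty^k$.

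In this paper we show that uniform smoothness and convexity are not enough. We construct a space that, for every $\eps>0$, has an equivalent norm obeying the parallelogram law up to a factor $1+\eps$. Yet in its subspaces of dimension $O(\log^4n)$, for every constant $c$, polynomial-size hash tables and search trees with short branches are essentially no better than a linear scan. The precise statement is Theorem~\ref{thm:main}. As in~\cite{ACP08,AR16,ALRW17}, the bound holds in a restricted model with unlimited computation.

The closest geometric work concerns expanders. The data-dependent hashing of~\cite{ANNRW18a} works in spaces where expanders embed poorly, and it was long open whether every uniformly convex space is of this kind; see~\cite{MN14} and~\cite[Question 15]{Nao21}. A recent preprint~\cite{Sph26} constructs a superreflexive space whose sphere does not embed uniformly into Hilbert space, using maps of expanders that make edges short and keep many pairs far apart. The case $m=1$ of our norm also gives such maps, and we claim no novelty for their existence. An expander, however, is not a hard search instance. A vertex has only boundedly many neighbors to look up, and a product of many copies of the graph can be hashed one coordinate at a time.

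We remove the coordinates. A point of the product $V^m$ is a partition of $\{1,\dots,m\}$ indexed by $V$. We replace it by an orthogonal decomposition of $\C^m$ indexed by $V$, in a random basis. Two things then have to be proved. The first is that these decompositions live in a nearly Euclidean norm in which neighbors are close, although different decompositions do not commute. The second is that neighbors behave almost independently on all events of probability at least $n^{-O(1)}$.

Several ingredients are borrowed. The vectors attached to trees are those of Pytlik and Szwarc~\cite{PS86} and Valette~\cite{Val90}, and we pass to their Taylor coefficients as in Rochberg~\cite{Roc96}. The gluing of Euclidean norms is in the spirit of twisted sums~\cite{ELP75,KP79} and uses the Hilbert space regularity argument of~\cite{LS07}. The polynomial approximation in Lemma~\ref{lem:merge} is related to ghost operators on graphs of large girth~\cite{WY12}. The probabilistic analysis uses hypercontractivity on a compact manifold, as in~\cite{KR11}, and the near orthogonality of permutation operators~\cite{Har23}. The route from expansion to a search lower bound follows~\cite{PTW10,AR16}.

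\section{Preliminaries}
We begin with the model. All maps are assumed measurable.

\begin{definition}
A \emph{search tree scheme} with $S$ addresses and path length $w$ assigns a rooted tree to every database $(x_1,\dots,x_n)$. The nodes have distinct addresses in $\{1,\dots,S\}$ and arbitrary labels. The \emph{record} of a node is the sequence of pairs (address, label) on the path from the root to that node.
\begin{itemize}
\item A record has at most $w$ entries, and at most $2^w$ records occur over all databases.
\item A query visits the root. Whether it goes on from a visited node to a given child is a function of the query, the record of the node, and the address of the child. It may visit several children.
\item A visited node may report one index in $\{1,\dots,n\}$, as a function of its record.
\end{itemize}
The \emph{cost} of a query is the number of visited nodes with no visited child. A distribution over such schemes solves the $(c,r)$-near neighbor problem with cost $t$ if the following hold for every database and query. If some point is within $r$ of the query, then with probability at least $2/3$ some reported point is within $cr$. If no point is within $cr$, then the expected cost is at most $t$.
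\end{definition}

Thus $w$ is the number of bits on one branch. In an LSH data structure~\cite{HIM12}, the root has one child for each table, labeled by its hash function, which may depend on the data. The buckets come next, and then the points in each bucket. The cost is at most the number of tables plus the number of candidates. The model also allows the recursive partitions and multi-branch searches used in~\cite{Ind01,AR15,ALRW17,KNT21}.

A norm is \emph{$p$-uniformly smooth}, respectively \emph{$q$-uniformly convex}, if for some $\kappa>0$ and all $x,y$,
$$\frac{\|x+y\|^p+\|x-y\|^p}{2}\le\|x\|^p+\kappa\|y\|^p,\qquad\text{respectively}\qquad
\frac{\|x+y\|^q+\|x-y\|^q}{2}\ge\|x\|^q+\kappa\|y\|^q .$$

\begin{theorem}\label{thm:main}
There is a separable real Banach space $X$ with the following properties.
\begin{enumerate}
\item $X$ has an equivalent norm that is both uniformly smooth and uniformly convex. It also has an equivalent $p$-uniformly smooth norm for every $1<p<2$, and an equivalent $q$-uniformly convex norm for every $q>2$.
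\item Fix any equivalent norm on $X$ and constants $c,C>1$ and $\beta>0$. For all large $n$ there are $r>0$ and a subspace of $X$ of dimension $O(\log^4 n)$ in which every randomized search tree scheme for the $(c,r)$-near neighbor problem on $n$ points, with $n^C$ addresses, path length $w$ and cost $t$, satisfies
$$tw\ge n^{1-\beta}.$$
\end{enumerate}
\end{theorem}

We will get the first part from the approximate parallelogram law
\begin{equation}\label{eq:par}
\|x+y\|^2+\|x-y\|^2\le 2(1+\eps)\left(\|x\|^2+\|y\|^2\right).
\end{equation}
The deduction is standard, and we include it for convenience.

\begin{lemma}\label{lem:renorm}
If for every $\eps>0$ a Banach space $X$ has an equivalent norm satisfying~\eqref{eq:par}, then part 1 of Theorem~\ref{thm:main} holds for $X$.
\end{lemma}
\begin{proof}
We use Pisier's theorem~\cite{Pis75}: if all $X$-valued martingale difference sequences satisfy $\|\sum_{i\le k}d_i\|_{L_2}\le O(k^{1/p_0})\max_i\|d_i\|_{L_\infty}$, then $X$ has an equivalent $p$-uniformly smooth norm for every $1<p<p_0$.

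Fix a norm satisfying~\eqref{eq:par}, which then also holds in $L_2(X)$. Let $\alpha_k$ be the best constant in $\|\sum_{i\le k}d_i\|_{L_2}^2\le\alpha_k\sum_{i\le k}\|d_i\|_{L_2}^2$. For $f=\sum_{j<i}d_j$, Jensen's inequality gives $\|f-d_i\|_{L_2}\ge\|f\|_{L_2}$, so
$$\|f+d_i\|_{L_2}^2\le(1+2\eps)\|f\|_{L_2}^2+2(1+\eps)\|d_i\|_{L_2}^2 .$$
Hence $\alpha_{\lfloor1/\eps\rfloor}\le30$. Grouping the differences into blocks gives $\alpha_{kl}\le\alpha_k\alpha_l$. So $\alpha_k=O(k^{\theta})$, where $\theta\to0$ as $\eps\to0$, and we get every $p<2$.

Inequality~\eqref{eq:par} bounds the norm of $(x,y)\mapsto(x+y,x-y)$ on $X\oplus_2X$, so it passes to $X^*$. The duality between smoothness and convexity now gives every $q>2$. Asplund averaging~\cite{Asp67} gives one norm that is both uniformly smooth and uniformly convex.
\end{proof}

From now on $\eps$ is smaller than a suitable absolute constant, and $a\approx b$ means $a=(1\pm O(\eps))b$ with an absolute implied constant. Hilbert spaces are complex and their norms are written $|\cdot|$. We regard them as real spaces when we renorm them. For an operator $A$ we write $A[\xi]=\langle A\xi,\xi\rangle$.

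An operator $A$ on a direct sum indexed by the vertices of a graph has \emph{reach} $a$ if its blocks satisfy $A_{uv}=0$ whenever $\dist(u,v)>a$. Expanding matrix products gives the following.

\begin{fact}\label{fact:local}
Let $A$ have reach $a$, let $\psi$ be a polynomial, and let $A'$ be the compression of $A$ to a ball of radius at least $a\deg\psi$ around $u$. Then $\psi(A)_{uv}=\psi(A')_{uv}$ for every $v$ in that ball.
\end{fact}

\section{The Norm}
Fix $\eps$ and a degree bound $\Delta\ge3$. Constants in this section may depend on both. We first build quadratic forms on trees. We then transfer them to sparse matrix-valued vectors on a graph of large girth, and finally glue them into one norm.

Let $T$ be a finite tree with root $o$, and let $v^-$ denote the parent of $v$. For complex $|z|<1$ put $\omega=\sqrt{1-z^2}$, using the principal branch. Define vectors in $\ell_2(T)$ by
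$$\phi_o(o)=e_o,\qquad \phi_o(v)=\omega e_v+z\,\phi_o(v^-).$$
For the bilinear dot product, induction gives
\begin{equation}\label{eq:kernel}
\phi_o(u)\cdot\phi_o(v)=z^{\dist(u,v)},\qquad\text{and also}\qquad |\phi_o(v)|^2\le\frac{2}{1-|z|}.
\end{equation}

\begin{lemma}\label{lem:tree}
There are a finite-dimensional Hilbert space $Z$, a unit vector $h\in Z$, and constants $R,M\ge1$ with the following property. Every finite tree $T$ of degree at most $\Delta$ with a root $o$ carries a positive operator $Q^{T,o}$ on $\ell_2(T)\otimes Z$ such that:
\begin{enumerate}
\item $Q^{T,o}$ has reach $R$, and $M^{-1}\le Q^{T,o}\le M$.
\item If $T'$ is a subtree containing $o$, then $Q^{T',o}$ is the compression of $Q^{T,o}$.
\item $Q^{T,o'}\le(1+\eps)Q^{T,o}$ for any two roots $o,o'$.
\item $Q^{T,o}[e_o\otimes h]=1$, and $Q^{T,o}[(e_o-e_v)\otimes h]\le\eps^2$ for each neighbor $v$ of $o$.
\end{enumerate}
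\end{lemma}
\begin{proof}
Let $\Phi_o(z)$ be the operator $e_v\mapsto\phi_o(v)$. Its inverse fixes $e_o$ and sends every other $e_v$ to $(e_v-ze_{v^-})/\omega$. We first study the change of root $\Psi(z)=\Phi_{o'}(z)\Phi_o(z)^{-1}$.

Let $o=v_0,\dots,v_l=o'$ be the path between the roots. A vertex off the path has the same parent for both roots, so $\Psi$ fixes its basis vector. On the path,
$$\Psi e_{v_0}=\phi_{o'}(v_0),\qquad \Psi e_{v_i}=\omega\,\phi_{o'}(v_i)-z\,e_{v_{i-1}}\quad(i\ge1).$$
The coefficient of $e_{v_j}$ in $\Psi e_{v_i}$ has modulus at most $2|z|^{j-i}$ for $j\ge i$ and at most $1$ for $j=i-1$. All other coefficients vanish. Hence $\|\Psi(z)\|\le3/(1-|z|)$. For real $z$, $\Psi(z)$ is orthogonal by~\eqref{eq:kernel}. Put $a=1-\eps^2/8$. By Cauchy's estimate for the derivative of $\Psi$, there is $\delta\in(0,1-a)$, depending only on $\eps$, such that
\begin{equation}\label{eq:root}
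\|\Psi(z)\|^2\le1+\eps\qquad\text{on }\ \Omega=\{z:\dist(z,[0,a])<\delta\}.
\end{equation}

Let $\mathcal A$ be the Hilbert space of square-integrable holomorphic functions on $\Omega$. The only point of maximal modulus in $\overline\Omega$ is $a+\delta$, so high powers of $z$ concentrate there. We can therefore fix a unit vector $h_0\in\mathcal A$ with $\int_\Omega|h_0(z)|^2|1-z|\le1-a$. Let $I_k\subset\mathcal A$ consist of the functions vanishing to order $k$ at $0$. These closed subspaces decrease to $\{0\}$. So we can fix $k$ such that the image of $h_0$ in $Z=\mathcal A/I_k$ has squared norm at least $1/2$. Let $h$ be this image, normalized.

An element of $\ell_2(T)\otimes Z$ is an $\ell_2(T)$-valued power series modulo $z^k$. Its norm is the least $L_2(\Omega)$ norm of a holomorphic function that represents it. Let $\mathbf\Phi_o$ be multiplication by $\Phi_o(z)$ modulo $z^k$, and put $Q^{T,o}=\mathbf\Phi_o^*\mathbf\Phi_o$.

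The $j$th Taylor coefficients of $\Phi_o$ and $\Phi_o^{-1}$ have reach $j$ and entries bounded in terms of $j$. Since degrees are bounded, this gives part 1 with $R=2k$. Part 2 holds because $\phi_o(v)$ involves only $v$ and its ancestors. Part 3 follows from~\eqref{eq:root}. For part 4, we have $\Phi_o(z)e_o=e_o$ and
$$|\Phi_o(z)(e_o-e_v)|^2=|1-z|^2+|1-z^2|\le4|1-z| .$$
Thus $Q^{T,o}[(e_o-e_v)\otimes h]\le 8(1-a)=\eps^2$.
\end{proof}

Now let $G=(V,E)$ be a finite graph of degree at most $\Delta$ and girth greater than $12g$, where $g$ is a large integer. Balls of radius at most $3g$ induce trees, with the same distances as in $G$. Let $T_o$ be the ball of radius $g$ around $o$. For an arbitrary integer $m\ge1$ put
$$\cL=\ell_2(V)\otimes Z\otimes\C^m ,$$
and let $Q^o$ be $Q^{T_o,o}\otimes I$, extended by zero outside $T_o$. If $T_o$ and $T_{o'}$ meet, they lie in a common ball of radius $3g$. Parts 2 and 3 of Lemma~\ref{lem:tree} then give
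\begin{equation}\label{eq:overlap}
Q^{o'}[\xi]\le(1+\eps)\,Q^o[\xi]\qquad\text{for }\xi\in\cL\text{ supported in }T_o\cap T_{o'}.
\end{equation}

Our norm will be defined on the space $\cH$ of linear maps $x:\C^m\to\cL$. Such a map has one block $x_v:\C^m\to Z\otimes\C^m$ for each vertex. We write $|x|^2=\frac1m\tr x^*x$ and $B[x]=\frac1m\tr x^*Bx$.

\begin{definition}
An \emph{$s$-frame} is a family $(\pp_v,\qq_v)_{v\in V}$ of orthogonal projections on $\C^m$ with $\sum_v\pp_v\le s$ and $\sum_v\qq_v\le s$. It defines orthogonal projections $\pp\xi=(\pp_v\xi_v)_v$ on $\cL$ and $\Pi x=(\pp_vx_v\qq_v)_v$ on $\cH$. We say that $x$ \emph{lies in} the frame if $\Pi x=x$.

An operator $B$ on $\pp\cL$ is \emph{admissible} for the frame if it has reach $R$, satisfies $(2M)^{-1}\le B\le2M$, and
$$(1+\eps)^{-2}Q^o[\xi]\le B[\xi]\le(1+\eps)^2Q^o[\xi]$$
for every $o\in V$ and every $\xi\in\pp\cL$ supported in $T_o$.
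\end{definition}

When $m=1$, a vector lies in an $s$-frame exactly when it is supported on at most $s$ vertices. For larger $m$ it may be supported on all of $V$, and the projections need not commute. It is essential that no constant in this section depends on $m$ or $|V|$. The next lemma uses the bound on the left projections, and the one after it uses the bound on the right projections.

\begin{lemma}\label{lem:exist}
If $g$ is large enough in terms of $s$, then every $s$-frame has an admissible operator.
\end{lemma}
\begin{proof}
Let $\eta>0$ be small. Consider $\Gamma=(\pp_u\pp_v)_{u,v}$ on $\bigoplus_v\im\pp_v$. It equals $A^*A$ for the summation map $A$ into $\C^m$, and $AA^*=\sum_v\pp_v$. So $0\le\Gamma\le s$. We will construct an approximate square root of $\Gamma$ with bounded reach.

First compress $\Gamma$ to a ball $T_o$, and let $\Gamma(z)=(z^{\dist(u,v)}\Gamma_{uv})_{u,v\in T_o}$. By~\eqref{eq:kernel},
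$$\Gamma(z)=A_{\bar z}^*(\Gamma\otimes I)A_z,\qquad\text{where } A_z\xi=(\xi_v\otimes\phi_o(v))_v .$$
Thus $\|\Gamma(z)\|\le2s/(1-|z|)$. For real $z$ the map $A_z$ is an isometry, so $0\le\Gamma(z)\le s$. Fix $\zeta\in(0,1)$ with $1-\zeta^R\le\eta$. By Cauchy's estimates, the Taylor series of $\Gamma(z)$ converges at $\zeta$ at a rate that depends only on $s$ and $\zeta$. So there is $l\ge R$, independent of $g$, such that the operator
$$\Gamma'=\left(\zeta^{\dist(u,v)}\,\mathbf 1_{\dist(u,v)\le l}\,\Gamma_{uv}\right)_{u,v\in V}$$
has spectrum in $[-\eta,s+\eta]$ when compressed to any $T_o$.

Choose a nonconstant real polynomial $\psi$ with $|\psi(\alpha)^2-\alpha|\le2\eta$ on this interval. Put $J=\psi(\Gamma')$ and assume $g\ge2l\deg\psi$. Then $J$ is self-adjoint and has reach $g$. By Fact~\ref{fact:local},
$$\|(J^2)_{uv}-\pp_u\pp_v\|\le3\eta\qquad\text{whenever }\dist(u,v)\le R .$$
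For $\xi\in\pp\cL$ let $\xi^o=(J_{ov}\xi_v)_v\in\cL$, which is supported in $T_o$. Define
$$B[\xi]=\sum_{o\in V}Q^o[\xi^o].$$
This operator has reach $R$, since $B_{uv}=\sum_oJ_{uo}Q^o_{uv}J_{ov}$. For any operator $D$ of reach $R$ on $\ell_2(V)\otimes Z$,
$$\sum_o(D\otimes I)[\xi^o]=\sum_{u,v}\left\langle\left(D_{uv}\otimes(J^2)_{uv}\right)\xi_v,\xi_u\right\rangle ,$$
and this differs from $(D\otimes I)[\xi]$ by at most $3\eta\Delta^{R+1}\|D\|\,|\xi|^2$.

Taking $D=I$ gives $(2M)^{-1}\le B\le2M$ for small $\eta$. Next suppose that $\xi$ is supported in $T_{o'}$. Then $\xi^o$ is supported in $T_o\cap T_{o'}$, so by~\eqref{eq:overlap}, $B[\xi]$ is within a factor $1+\eps$ of $\sum_oQ^{o'}[\xi^o]$. Taking $D=Q^{T_{o'},o'}$ shows that this sum is within a factor $1+\eps$ of $Q^{o'}[\xi]$, provided that $6\eta\Delta^{R+1}M^2\le\eps$.
\end{proof}

Admissible operators nearly agree on vectors supported in one ball. We now show that they nearly agree on every vector that lies in their frames, and that frames can be merged.

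\begin{lemma}\label{lem:merge}
For all $s,k\ge1$ and $\eta>0$ there is $s'\ge s$ such that the following holds when $g$ is large enough in terms of $s,k,\eta$. Given at most $k$ $s$-frames, there is an $s'$-frame, with projection $\Pi'$, such that
$$|x-\Pi'x|\le\eta|x|\qquad\text{and}\qquad B'[\Pi'x]\approx B[x]$$
whenever $x$ lies in one of the given frames, $B$ is admissible for that frame, and $B'$ is admissible for the new frame.
\end{lemma}
\begin{proof}
We may assume $\eta\le\eps/(10M^2)$. Let $\pp'_v$ be the spectral projection, for the interval $[\eta^2/4,\infty)$, of the sum of the given left projections at $v$. Define $\qq_v'$ in the same way. This is an $s'$-frame with $s'=4ks/\eta^2$. For each given frame $(\pp_v,\qq_v)$,
$$\|(1-\pp_v')\pp_v\|^2=\|(1-\pp_v')\pp_v(1-\pp_v')\|\le\eta^2/4 ,$$
and likewise on the right. So if $x$ lies in that frame, then $|x-\pp'x|$ and $|\pp'x-\Pi'x|$ are at most $\eta|x|/2$. This proves the first claim.

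Define $B''$ on $\pp\cL$ by $B''[\xi]=B'[\pp'\xi]$. If $\xi\in\pp\cL$ is supported in $T_o$, then $|\xi-\pp'\xi|\le\eta|\xi|$, so $Q^o[\pp'\xi]$ is within a factor $1+\eps$ of $Q^o[\xi]$. By admissibility, $B''[\xi]$ is within a factor $(1+\eps)^5$ of $B[\xi]$. Let $D$ be either of the operators
$$(1+\eps)^5B-B'',\qquad (1+\eps)^5B''-B .$$
Then $D$ has reach $R$ and norm at most $4M$, and its compression to every $T_o$ is positive semidefinite.

The negative part $D_-$ need not vanish, but its diagonal blocks are small. Indeed, take a real polynomial $\psi$ within $\eta/(2s)$ of $\alpha\mapsto\max(-\alpha,0)$ on $[-4M,4M]$, and assume $g\ge R\deg\psi$. Fact~\ref{fact:local} gives $\|\psi(D)_{vv}\|\le\eta/(2s)$, and hence $\|(D_-)_{vv}\|\le\eta/s$.

Since $x_v=x_v\qq_v$, the map $x$ is the composition of $y\mapsto(\qq_vy)_v$, whose squared norm is at most $s$, with $\bigoplus_vx_v$. Therefore $xx^*\le s\bigoplus_vx_vx_v^*$, and
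$$D[x]\ge-\frac1m\tr(D_-xx^*)\ge-\frac sm\sum_v\tr\left((D_-)_{vv}\,x_vx_v^*\right)\ge-\eta|x|^2 .$$
As $B[x]\ge|x|^2/(2M)$, the two choices of $D$ give $B''[x]\approx B[x]$. Finally, $|B''[x]-B'[\Pi'x]|\le2M\eta|x|^2$, which is $O(\eps)B[x]$.
\end{proof}

We can now define the norm. We measure the sparse part of a vector by an admissible operator and the rest by $|\cdot|$, and we average over many levels of sparsity. Put $\Lambda=\sqrt{2M}$.

\begin{lemma}\label{lem:norm}
If $g$ is large enough in terms of $\eps$ and $\Delta$, then for every $m$ there is a norm on $\cH$ such that:
\begin{enumerate}
\item $\Lambda^{-1}|x|\le\|x\|\le\Lambda|x|$ for all $x$.
\item Inequality~\eqref{eq:par} holds with $O(\eps)$ in place of $\eps$.
\item Every $2$-frame has an admissible operator $B$, and $\|x\|^2\approx B[x]$ for all $x$ that lie in the frame.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L=\lceil\Lambda^4/\eps^2\rceil$, $k=L+2$ and $\eta=1/L$. Let $s_0=2$, and let $s_{j+1}$ be the number $s'$ that Lemma~\ref{lem:merge} gives for $s_j,k,\eta$. Take $g$ so large that Lemmas~\ref{lem:exist} and~\ref{lem:merge} apply to $s_0,\dots,s_L$.

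For $x\in\cH$, let $\mathcal E_j(x)$ be the maximum of $|\Pi x|^2$ over the compact set of $s_j$-frames. Choose a maximizing frame and an admissible operator $B_{j,x}$ for it, making the same choices for all nonzero multiples of $x$. Let $x^{(j)}$ be the projection of $x$ to this frame. Define
$$N(x)^2=\frac1L\sum_{j=0}^{L-1}\left(B_{j,x}[x^{(j)}]+|x-x^{(j)}|^2\right).$$
Then $N$ is homogeneous and $\Lambda^{-1}|x|\le N(x)\le\Lambda|x|$.

We claim that \emph{for any $k$ vectors there is a Euclidean norm $N'$ on $\cH$ such that $N'(x)\approx N(x)$ for each of them.} For each $j<L$, merge the $s_j$-frames chosen for these vectors by Lemma~\ref{lem:merge}. This gives an $s_{j+1}$-frame with a projection $\Pi_j'$ and an admissible operator $B_j'$. Put
$$N'(x)^2=\frac1L\sum_{j=0}^{L-1}\left(B'_j[\Pi_j'x]+|x-\Pi_j'x|^2\right),$$
which is a positive definite quadratic form. Let $x$ be one of the $k$ vectors. We have $\langle x,x^{(j)}\rangle=|x^{(j)}|^2=\mathcal E_j(x)$ and $|x^{(j)}-\Pi_j'x^{(j)}|\le\eta|x|$. Hence
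$$|\Pi_j'x-x^{(j)}|^2=|\Pi_j'x|^2-2\operatorname{Re}\langle x,\Pi_j'x^{(j)}\rangle+|x^{(j)}|^2\le\mathcal E_{j+1}(x)-\mathcal E_j(x)+2\eta|x|^2 .$$
The sum telescopes, so the average of the left side over $j$ is at most $3|x|^2/L$. Also $|\Pi_j'x-\Pi_j'x^{(j)}|\le|\Pi'_jx-x^{(j)}|$. By the triangle inequality, $N'(x)$ differs from
$$\left(\frac1L\sum_{j=0}^{L-1}\left(B_j'[\Pi_j'x^{(j)}]+|x-x^{(j)}|^2\right)\right)^{1/2}$$
by at most $\sqrt{3(\Lambda^2+1)/L}\,|x|=O(\eps)N(x)$. The displayed quantity is $\approx N(x)$ by Lemma~\ref{lem:merge}. This proves the claim.

Let $\|\cdot\|$ be the gauge of the convex hull of $\{N\le1\}$. Part 1 is immediate, and $\|x\|\le N(x)$. Conversely, let $x$ be a convex combination of points of $\{N\le1\}$. Sampling $L$ of them independently and computing the variance shows that, for some choice,
$$x=\frac1L\sum_{i=1}^Ly_i+y_0,\qquad N(y_1),\dots,N(y_L)\le1,\qquad|y_0|\le\Lambda/\sqrt L .$$
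In particular $N(y_0)\le\eps$. Apply the claim to $x,y_0,\dots,y_L$. The triangle inequality for $N'$ gives $N(x)\le1+O(\eps)$. So $\|x\|\approx N(x)$ for all $x$, and part 2 follows by applying the claim to $x,y,x+y,x-y$.

Finally, if $x$ lies in a $2$-frame, then $x^{(j)}=x$ for all $j$. Merging that frame with the $j$th frame chosen for $x$ gives $B_{j,x}[x]\approx B[x]$, which proves part 3.
\end{proof}

\section{The Hard Distribution}
Given $\eps$, choose $\Delta$ so that $\Delta-1$ is a prime congruent to $1$ modulo $4$ and $\lambda=2/\sqrt\Delta$ satisfies $4\lambda\le\eps^8$. By~\cite{LPS88}, there are $\Delta$-regular bipartite graphs of arbitrarily large girth whose normalized bipartite adjacency matrix has second singular value at most $\lambda$. Fix such a graph $G$, with sides $V_1$ and $V_2$, for which Lemma~\ref{lem:norm} applies and $|V_2|\ge100\Lambda^2$. Put $\tau_0=\eps^2/(80\Lambda^2)$. All these choices depend only on $\eps$.

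The remaining parameter is an integer $K\ge1$, which will be $\Theta(\log n)$. Let $b=\lceil(2K/\lambda)^2\rceil$ and $m=b|E|$. Write $\C^m=\bigoplus_{e\in E}\C^b$, let $P_e$ be the projection onto the summand of $e$, and let $P_v=\sum_{e\ni v}P_e$. On either side of $G$, the projections $P_v$ sum to the identity. Let $X_{\eps,K}$ be $\cH$ with the norm of Lemma~\ref{lem:norm}. For fixed $\eps$, its dimension is $O(K^4)$.

Give $\SU(m)$ the Riemannian metric induced by the unnormalized Hilbert--Schmidt norm $\|\cdot\|_{\HS}$. Let $\heat_\tau=\exp(\tau\nabla^2/m)$ be its rescaled heat semigroup, where $\nabla^2$ is the Laplace--Beltrami operator. Figure~\ref{fig:dist} defines a random pair $(x,y)$ in $X_{\eps,K}$. We denote its marginals by $\mu$ and $\nu$.

\begin{figure}[ht]
\begin{mystyle}
\paragraph{Turning a unitary $U$ into a point}
For $a\in\{1,2\}$, let $F_a(U)\in\cH$ have the block $h\otimes UP_vU^*$ at each $v\in V_a$, and zero blocks elsewhere.
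\paragraph{Sampling a data point $x$ and a nearby query $y$}
\begin{enumerate}
\item Draw $U\in\SU(m)$ from the Haar measure.
\item Independently draw $W$ from the heat kernel at time $\tau_0$, so that $\E_Wf(UW)=\heat_{\tau_0}f(U)$.
\item Output $x=F_1(U)$ and $y=F_2(UW)$.
\end{enumerate}
\end{mystyle}
\caption{\label{fig:dist}The distribution of a near pair.}
\end{figure}

\section{Analysis}
We need some standard facts about $\SU(m)$. The analytic ones follow from the Bakry--\'Emery criterion~\cite{BGL14}, since the Ricci curvature is $m/2$~\cite[Appendix F]{AGZ10}. For the algebraic ones see~\cite{GW09}.

\begin{fact}\label{fact:su}
The following hold on $\SU(m)$ with its Haar probability measure.
\begin{enumerate}
\item $\|\heat_\tau f\|_2\le\|f\|_{1+e^{-\tau}}$. If $f$ is real and $1$-Lipschitz, then $\Pr[f\le\E f-\alpha]\le e^{-m\alpha^2/4}$ for $\alpha>0$.
\item The irreducible representations that are trivial on the center are indexed by integers $l_1\ge\dots\ge l_m$ with sum zero. On their matrix coefficients, $-\nabla^2$ has eigenvalue $\sum_il_i^2+\sum_{i<j}(l_i-l_j)$. On the entries of $U$ it has eigenvalue $m-1/m$.
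\item Call $k=\frac12\sum_i|l_i|$ the \emph{level} of such a representation. For $k\ge1$, it occurs in $\End((\C^m)^{\otimes k})$ under conjugation, and does not occur in $\End((\C^m)^{\otimes(k-1)})$.
\item (Schur--Weyl duality.) Let $\mathsf G_a\subset\SU(m)$ be the subgroup commuting with all $P_v$, $v\in V_a$. The $\mathsf G_a$-invariant elements of $\End((\C^m)^{\otimes k})$ are spanned by the operators $\gamma\,(P_{v_1}\otimes\dots\otimes P_{v_k})$, where $\gamma$ permutes the tensor factors and $v_1,\dots,v_k\in V_a$.
\end{enumerate}
\end{fact}

Since $\sum_j|l_i-l_j|\ge m|l_i|$, the eigenvalue at level $k$ is at least $km$. It is also at most $2k^2+2km$. So at level $k$, the operator $\heat_\tau$ multiplies by a factor that is
\begin{equation}\label{eq:heat}
\text{at most }e^{-k\tau},\qquad\text{and at least }e^{-4k\tau}\text{ if }k\le m.
\end{equation}

First we check that the sampled pair is close, while independent points are far apart.

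\begin{lemma}\label{lem:dist}
The pair in Figure~\ref{fig:dist} satisfies $\|x-y\|\le3\eps$ with probability at least $0.9$. If $x\sim\mu$ and $y\sim\nu$ are independent, then $\Pr[\|x-y\|\le1/2]\le\exp(-K^4/(200\Lambda^2))$.
\end{lemma}
\begin{proof}
Both $F_1(U)$ and $F_1(U)-F_2(U)$ lie in the $2$-frame $\pp_v=\qq_v=UP_vU^*$. Let $B$ be admissible for it. Let $e=uv$ be an edge with $u\in V_1$, and let $\xi$ be a unit vector in the image of $UP_e$. Then
$$F_1(U)\xi=e_u\otimes h\otimes\xi,\qquad(F_1(U)-F_2(U))\xi=(e_u-e_v)\otimes h\otimes\xi .$$
Both vectors are supported in $T_u$. We compute traces in an orthonormal basis of such vectors $\xi$. Admissibility, part 4 of Lemma~\ref{lem:tree} and part 3 of Lemma~\ref{lem:norm} give
$$\|F_1(U)\|\ge0.9,\qquad\|F_1(U)-F_2(U)\|\le2\eps .$$

Since $\sum_{v\in V_2}\|AP_v\|_{\HS}^2=\|A\|_{\HS}^2$ for every matrix $A$, we have
\begin{equation}\label{eq:lip}
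\|F_2(U)-F_2(U')\|\le\frac{2\Lambda}{\sqrt m}\,\|U-U'\|_{\HS}.
\end{equation}
By Fact~\ref{fact:su}, $\E W=e^{-\tau_0(1-1/m^2)}I$, so $\E\|W-I\|_{\HS}^2\le2m\tau_0$. Thus $\E\|F_2(UW)-F_2(U)\|^2\le8\Lambda^2\tau_0=\eps^2/10$. Markov's inequality gives the first statement.

For a Haar random $U'$, the mean $\E F_2(U')$ has the block $h\otimes I/|V_2|$ at each $v\in V_2$. Its norm is at most $\Lambda|V_2|^{-1/2}\le0.1$. So for every $U$, Jensen's inequality gives $\E_{U'}\|F_1(U)-F_2(U')\|\ge0.8$. The second statement follows from~\eqref{eq:lip}, the concentration bound in Fact~\ref{fact:su}, and $m\ge K^2$.
\end{proof}

Next we show that $F_1(U)$ reveals little about $F_2(U)$. A function of $F_a(U)$ is invariant under right multiplication by $\mathsf G_a$. We therefore bound the angle between the invariant vectors of the two subgroups.

\begin{lemma}\label{lem:angle}
Let $\cV$ be an irreducible representation of level $k$, where $1\le k\le K$. If $\xi\in\cV$ is $\mathsf G_1$-invariant and $\xi'\in\cV$ is $\mathsf G_2$-invariant, then $|\langle\xi,\xi'\rangle|\le4\lambda^k|\xi|\,|\xi'|$.
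\end{lemma}
\begin{proof}
Realize $\cV$ inside $\End((\C^m)^{\otimes k})$, with the inner product $\langle A,A'\rangle=m^{-k}\tr(A'^*A)$. Identify a function $D$ on $E^k$ with the diagonal operator $\sum_{\mathbf e}D(\mathbf e)P_{e_1}\otimes\dots\otimes P_{e_k}$. Then $|D|$ is the $L_2$ norm of $D$ under the uniform distribution. A function on $V_a^k$ becomes a function on $E^k$ by taking endpoints. By Fact~\ref{fact:su},
$$\xi=\sum_{\gamma\in S_k}\gamma D_\gamma,\qquad\xi'=\sum_{\gamma\in S_k}\gamma D'_\gamma,$$
where the $D_\gamma$ are functions on $V_1^k$ and the $D'_\gamma$ are functions on $V_2^k$.

Suppose that $\pi=\gamma'^{-1}\gamma$ moves exactly $j$ positions. Its number of cycles satisfies $\operatorname{cyc}(\pi)\le k-j/2$, and
\begin{equation}\label{eq:perm}
\langle\gamma D,\gamma'D'\rangle=b^{\operatorname{cyc}(\pi)-k}\ \E_{\mathbf e\in E^k}\left[\mathbf 1_{\pi\mathbf e=\mathbf e}\,D(\mathbf e)\overline{D'(\mathbf e)}\right].
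\end{equation}
This has modulus at most $b^{-j/2}|D|\,|D'|$. At most $k^j$ permutations move exactly $j$ positions, and $kb^{-1/2}\le\lambda/2$. Therefore
\begin{equation}\label{eq:gram}
|\xi|^2\ge\Big(1-\sum_{j\ge2}(\lambda/2)^j\Big)\sum_\gamma|D_\gamma|^2\ge\frac12\sum_\gamma|D_\gamma|^2 ,
\end{equation}
and the same holds for $\xi'$.

Let $D^0_\gamma$ be the orthogonal projection of $D_\gamma$ onto the functions on $V_1^k$ that have mean zero in each coordinate. The difference $D_\gamma-D_\gamma^0$ is a sum of functions that each ignore one coordinate, and so act as the identity on one tensor factor. The operators that act as the identity on a given factor form a copy of $\End((\C^m)^{\otimes(k-1)})$. So do their products with $\gamma$, and any such copy is orthogonal to $\cV$. Hence
$$\langle\xi,\xi'\rangle=\sum_{\gamma,\gamma'}\langle\gamma D_\gamma^0,\gamma'D'_{\gamma'}\rangle .$$

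Apply~\eqref{eq:perm} to each term, and first condition on the edges in the $j$ moved positions. The other $k-j$ edges are independent and uniform. The function $D^0_\gamma$ depends on their endpoints in $V_1$ and has mean zero in each, while $D'_{\gamma'}$ depends on their endpoints in $V_2$. The singular value bound for $G$ gains a factor $\lambda$ for each of these edges. Cauchy--Schwarz over the moved positions then gives
$$|\langle\gamma D^0_\gamma,\gamma'D'_{\gamma'}\rangle|\le\lambda^{k-j}b^{-j/2}|D_\gamma|\,|D'_{\gamma'}| .$$
The matrix of coefficients $\lambda^{k-j}b^{-j/2}$, indexed by $(\gamma,\gamma')$, has row and column sums at most $\sum_j\lambda^{k-j}(\lambda/2)^j\le2\lambda^k$. Together with~\eqref{eq:gram}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rect}
For all $f,f':X_{\eps,K}\to[0,1]$, the pair in Figure~\ref{fig:dist} satisfies
$$\E[f(x)f'(y)]\le\left(\E_\mu f\cdot\E_\nu f'\right)^{1-\eps}+e^{-\tau_0K}.$$
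\end{lemma}
\begin{proof}
Regard $f$ and $f'$ as functions on $\SU(m)$ by composing them with $F_1$ and $F_2$. They are right invariant under $\mathsf G_1$ and $\mathsf G_2$ respectively, and both subgroups contain the center. The left side equals $\langle f,\heat_{\tau_0}f'\rangle$.

Let $f_\cV$ and $f'_\cV$ be the Peter--Weyl components. Under right translation, the component of $\cV$ is an orthogonal sum of copies of $\cV$. If $\cV$ has level $k\le K$, Lemma~\ref{lem:angle} and $4\lambda\le\eps^8$ give
$$|\langle f_\cV,f'_\cV\rangle|\le\eps^{8k}\|f_\cV\|_2\|f'_\cV\|_2 ,$$
the case $k=0$ being trivial. Put $\tau=\ln(1/\eps)$. By~\eqref{eq:heat}, the right side is at most $\|\heat_\tau f_\cV\|_2\|\heat_\tau f'_\cV\|_2$. At levels above $K$, the operator $\heat_{\tau_0}$ has norm at most $e^{-\tau_0K}$. By Cauchy--Schwarz and hypercontractivity,
$$\langle f,\heat_{\tau_0}f'\rangle\le\|\heat_\tau f\|_2\|\heat_\tau f'\|_2+e^{-\tau_0K}\le\|f\|_{1+\eps}\|f'\|_{1+\eps}+e^{-\tau_0K}.$$
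Finally, $\|f\|_{1+\eps}\le(\E f)^{1-\eps}$ because $0\le f\le1$, and likewise for $f'$.
\end{proof}

We can now prove the theorem. To report the near point $x_i$, the query must reach a node at which the record first becomes very informative about $x_i$. By Lemma~\ref{lem:rect}, an independent query reaches such nodes almost as often. But one branch can be informative about only $O(w+\log n)$ points.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be the $\ell_2$-sum of the spaces $X_{\eps,K}$, over all $K\ge1$ and all sufficiently small $\eps$ of the form $2^{-j}$. For fixed $\eps$, the sum over $K$ is isomorphic to a Hilbert space, because $\Lambda$ does not depend on $K$. Given $\eps_0>0$, replace the finitely many such sums with $\eps>\eps_0$ by Hilbert spaces. The result is an equivalent norm satisfying~\eqref{eq:par} with $O(\eps_0)$. Part 1 now follows from Lemma~\ref{lem:renorm}.

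For part 2, fix an equivalent norm and the constants $c,C,\beta$. Put $S=n^C$ and $A=2C+3$. Choose a constant $\eps=2^{-j}$ so small that the following two conditions hold.
\begin{itemize}
\item There is $r>0$ such that vectors of original norm at most $3\eps$ have new norm at most $r$, and vectors of original norm above $1/2$ have new norm above $cr$.
\item $\beta(1-\eps)/(2\eps)\ge A$.
\end{itemize}
We work in $X_{\eps,K}$ with $K=\lceil A\ln n/\tau_0\rceil$, which has dimension $O(\log^4n)$. Comparing $\alpha\in[0,1]$ with $n^{-\beta/(2\eps)}$ shows that $\alpha^{1-\eps}\le n^{\beta/2}\alpha+n^{-A}$. So Lemma~\ref{lem:rect} gives
\begin{equation}\label{eq:linear}
\E[f(x)f'(y)]\le n^{\beta/2}\,\E_\mu f\cdot\E_\nu f'+2n^{-A}\qquad\text{for }0\le f,f'\le1 .
\end{equation}

Since $t\ge1$, we may assume $w\le n$. Draw independent pairs $(x_1,y_1),\dots,(x_n,y_n)$ as in Figure~\ref{fig:dist}, and an independent query $y_0\sim\nu$. The database is $(x_1,\dots,x_n)$. For the moment, fix a deterministic scheme. We regard the root as a child of the empty record, which always occurs and reports nothing.

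For a record $\sigma$, let $\pi_\sigma$ be the probability that it occurs in the tree. Put $\theta=4n^2$ and
$$D^i_\sigma=\left\{x:\ \Pr[\sigma\text{ occurs}\mid x_i=x]>\theta\pi_\sigma\right\}.$$
By Markov's inequality, $\mu(D^i_\sigma)\le1/\theta$. Say that $\sigma$ \emph{exposes} $i$ if $x_i\in D_\sigma^i$ or $\sigma$ reports $i$. A node is \emph{$i$-critical} if its record exposes $i$ and no proper prefix of that record does. Let $N_i(y)$ be the number of $i$-critical nodes visited by the query $y$.

We first compare $N_i(y_i)$ with $N_i(y_0)$. Fix a record $\sigma$ and an address $a$. Let $f(x)$ be the probability, given $x_i=x$, that the tree has an $i$-critical node with address $a$ whose parent has record $\sigma$. This probability vanishes on $D^i_\sigma$, so $f\le\theta\pi_\sigma$ everywhere. The set of queries that would visit such a node is determined by $\sigma$ and $a$. Let $f'$ be its indicator. If $\pi_\sigma>0$, applying~\eqref{eq:linear} to $f/(\theta\pi_\sigma)$ and $f'$ gives
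$$\E[f(x_i)f'(y_i)]\le n^{\beta/2}\,\E[f(x_i)f'(y_0)]+2\theta\pi_\sigma n^{-A}.$$
If $\pi_\sigma=0$, this is trivial. Summing over $\sigma$ and $a$, and using $\sum_\sigma\pi_\sigma\le S+1$, we get
\begin{equation}\label{eq:compare}
\E N_i(y_i)\le n^{\beta/2}\,\E N_i(y_0)+16/n .
\end{equation}

Next we bound $\sum_iN_i(y_0)$. Fix a record $\sigma$. For each $i$, consider the event that $x_i\in D^i_{\sigma'}$ for some prefix $\sigma'$ of $\sigma$. These $n$ events are independent, and each has probability at most $w/\theta\le1/(4n)$. So the probability that at least $j$ of them occur is at most $4^{-j}$. Take $j=w+\lceil\log_2(nS)\rceil$ and a union bound over the at most $2^w$ records. A path reports at most $w$ indices. Hence, except with probability $1/(nS)$, every path from the root exposes at most $2w+O(\log n)$ indices.

For each $i$, a path contains at most one $i$-critical node. Every visited node lies on the path to a visited node with no visited child. Also $\sum_iN_i(y_0)\le nS$ always. It follows that
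\begin{equation}\label{eq:null}
\sum_i\E N_i(y_0)\le(2w+O(\log n))\,\E[\text{cost of }y_0]+1 .
\end{equation}

Now average~\eqref{eq:compare} and~\eqref{eq:null} over the random scheme. By Lemma~\ref{lem:dist}, the probability that some data point is within $cr$ of $y_0$ is $n^{-\omega(1)}$. The cost never exceeds $S$, so the expected cost of $y_0$ is at most $t+o(1)$. By the same lemma, with probability at least $0.9-o(1)$, the point $x_i$ is within $r$ of $y_i$ and every other data point is farther than $cr$ from $y_i$. In that case, with probability at least $2/3$, a visited node reports $i$, and then $N_i(y_i)\ge1$. Thus $\E N_i(y_i)\ge1/2$ for large $n$. Summing over $i$ gives
$$n/2\le n^{\beta/2}\cdot O(tw\log n)+16 ,$$
and so $tw\ge n^{1-\beta}$ for all large $n$.
\end{proof}

\begin{remark}
The case $t=1$ covers decision trees of polynomial size, and also cell-probe data structures with polynomially many cells and a constant number of probes. For the latter, use one node for each sequence of probed addresses, followed by a level for the output index. Such a data structure therefore needs cells of $\Omega(n^{1-\beta})$ bits, for every constant approximation factor.
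\end{remark}

\section{Discussion}
The approximate parallelogram law, and uniform smoothness or convexity with any exponent other than $2$, do not suffice for constant-factor search by hashing. The endpoint is not covered by our proof. We do not know whether a hard space can be $2$-uniformly convex, as $\ell_p$ is for $1<p\le2$, or $2$-uniformly smooth. We have also made no attempt to optimize how the approximation factor grows with the dimension. It would be interesting to know how close a uniformly convex norm can come to the $O(\log d)$ bound of~\cite{ANNRW18a}.

\end{document}
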